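# Optimal Estimation of von Neumann Entropy over Bures-Hall Random States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known cumulants of von Neumann entropy over the Bures-Hall ensemble describe the entanglement of an $m\times n$ random pure state before it is measured. We ask how much of this uncertainty remains after the best joint measurement on $N$ copies of the state. For all $m\le n$ and all $N$, we obtain explicit formulas for the estimator of least mean squared error over the ensemble and for the posterior variance. When the dimensions grow with $m/n\to c\in(0,1]$ and $N/(mn)$ tending to a finite limit, we prove that the least error is asymptotically an explicit fraction of the prior variance. In the same regime the posterior distribution becomes Gaussian, which determines the optimal success probability at accuracy of order $1/n$. The proofs rest on a sum rule that reduces the posterior mean to the form known for classical Dirichlet priors.

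## 1 Introduction

This work concerns the entanglement of a bipartite pure state drawn from the Bures-Hall ensemble [1–3]. The mean [3, 4], variance [5] and third cumulant [6] of its von Neumann entropy are known exactly, and new derivations of the mean have recently appeared [7, 8]. These cumulants express what an observer knows before touching the state. We ask what the observer can know after measuring $N$ copies of it.

The setting is as follows. Let $m\le n$ be positive integers, and put
$$\alpha=n-m-\tfrac12,\qquad d=mn-\tfrac{m^2}{2}.$$
The state is $|\Psi\rangle=\sum_{i=1}^m\sqrt{\lambda_i}\,|i^A\rangle\otimes|i^B\rangle\in\mathbb C^m\otimes\mathbb C^n$. The two bases are Haar distributed, independently of each other and of $\lambda$. On the simplex $\sum_i\lambda_i=1$, the vector $\lambda$ has the Bures-Hall density
$$f(\lambda)\propto\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\prod_{i=1}^m\lambda_i^{\alpha}.$$
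The von Neumann entropy is $S=-\sum_i\lambda_i\ln\lambda_i$. An *estimator* $\tilde S$ is the real-valued outcome of an arbitrary measurement (POVM) on $|\Psi\rangle^{\otimes N}$. We study
$$R_N=\inf_{\tilde S}\mathbb E\big[(\tilde S-S)^2\big],\tag{1}$$
where the average is over both the state and the outcome.

With $\psi_k$ denoting the polygamma functions, the first two cumulants of $S$ are [3–5]
$$\kappa_1=\psi_0(d+1)-\psi_0\!\left(n+\tfrac12\right),\qquad \kappa_2=-\psi_1(d+1)+\frac{4n^2+2d+1}{4n(d+1)}\,\psi_1\!\left(n+\tfrac12\right).\tag{2}$$
In particular $R_0=\kappa_2$, which is asymptotic to $1/(2n^2)$ for large comparable dimensions.

Our question is prompted by the third cumulant of Wei, Huang and Wei [6]. After eighteen families of sums cancel, it is a combination of $\psi_2(d+1)$, $\psi_2(n+\frac12)$ and $\psi_1(n+\frac12)$ alone. As in (2), no purely rational term survives, whereas each of the first three Hilbert-Schmidt cumulants has one [9]. This pattern is familiar from classical statistics. Under a Dirichlet distribution with parameters $a_i$ of sum $D$, the mean Shannon entropy is [10]
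$$\psi_0(D+1)-\sum_i\frac{a_i}{D}\,\psi_0(a_i+1),\tag{3}$$
and observing data merely increases the $a_i$. We show that the Bures-Hall ensemble behaves in the same way under the optimal quantum measurement.

That measurement is known. It was found for two qubits, in a Bayesian setting, by Acín, Tarrach and Vidal [11], and in general it is the measurement of a Young diagram [12–14]. The worst-case copy complexity of entropy estimation has also been studied extensively [14–17]. At accuracy of order $1/m$, the lower bound of [16] is of order $m^3/\ln^2m$. Such bounds do not determine the average error (1), for which the relevant number of copies turns out to be of order $mn$. To our knowledge, neither the optimal estimator in general dimensions nor the limit of $R_N/R_0$ has been found before.

Section 2 states the results and the sum rule behind them. Section 3 contains the proofs, with the required integrals collected in Appendices A and B.

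## 2 Main Results and the Underlying Sum Rule

### 2.1 Exact formulas and limiting error

Let $\nu=(\nu_1\ge\dots\ge\nu_m\ge0)$ be a partition of $N$. *Weak Schur sampling* projects $(\mathbb C^m)^{\otimes N}$ onto its isotypic components under permutation of the copies. It returns $\nu$ with probability $\dim(\nu)s_\nu(\lambda)$, where $s_\nu$ is the Schur polynomial and $\dim(\nu)$ counts standard tableaux [12]. We write $e_i$ for the $i$-th unit vector and set
$$a_i=\nu_i+n+\tfrac12-i,\qquad D=\sum_{i=1}^m a_i=d+N,$$
$$p_i(s)=\frac{a_i}{D}\prod_{j\ne i}\frac{(a_i-a_j+s)(a_i+a_j)}{(a_i-a_j)(a_i+a_j+s)},\qquad p_i=p_i(1).$$
The number $p_i$ vanishes exactly when $\nu+e_i$ is not a partition, and terms carrying a vanishing factor $p_i$ are omitted. We also use
$$g(x)=\frac{\mathrm d}{\mathrm dx}\big(x\psi_0(x+1)\big)=\psi_0(x)+x\psi_1(x).$$

**Proposition 1.** *Let $1\le m\le n$ and $N\ge0$. The infimum (1) is attained by weak Schur sampling on subsystem $A$, followed by the estimate*
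$$\hat S(\nu)=\mathbb E[S\mid\nu]=\psi_0(D+1)-\sum_{i=1}^m p_i\,\psi_0(a_i+1).\tag{4}$$
*Moreover $R_N=\mathbb E[V(\nu)]$, where the posterior variance $V(\nu)=\operatorname{Var}(S\mid\nu)$ equals*
$$\begin{aligned}V(\nu)={}&-\psi_1(D+1)+\frac1{D+1}\sum_{i=1}^m\big(p_i(2)\,g(a_i+1)-p_i\,\psi_0(a_i+1)\big)\\&+\sum_{i=1}^m p_i\,\psi_0(a_i+1)\big(\hat S(\nu)-\hat S(\nu+e_i)\big).\end{aligned}\tag{5}$$

As we shall see, $p_i$ is the probability that one more copy adds a box to row $i$. It thus plays the role of $a_i/D$ in (3). For $N=0$ we have $p_1=1$ and $p_2(2)=1-p_1(2)=-(m-1)(2n-m-1)/(4n)$, and (4) and (5) reduce to (2).

We next consider the regime
$$m,n\to\infty,\qquad m\le n,\qquad \frac mn\to c\in(0,1],\qquad \frac{N}{N+d}\to r\in[0,1].\tag{6}$$
Put $\delta=c(2-c)$ and define
$$\Lambda(r)=\frac{4(1-r)}{\delta}A(\delta r)+(1-r)^2B(\delta r),\tag{7}$$
where
$$A(q)=\sum_{j\ge1}\frac{q^j}{j^2(j+1)}=\operatorname{Li}_2(q)-1-\frac{1-q}{q}\ln(1-q),$$
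$$\begin{aligned}B(q)&=1-\sum_{j\ge2}\frac{q^j}{j^3(j+1)^2}\sum_{0\le i<j/2}\binom{j}{2i+1}\binom{j-1}{i}^{-2}(j-2i-1)^2\\&=1-\frac{q^2}{36}-\frac{q^3}{36}-\frac{41q^4}{1800}-\cdots.\end{aligned}$$
Appendix B shows that $0\le B\le1$ on $[0,1]$. The next two propositions are our main results.

**Proposition 2.** *In the regime (6), $2n^2V(\nu)\to\Lambda(r)$ in $L^1$. In particular,*
$$\lim 2n^2R_N=\lim\frac{R_N}{R_0}=\Lambda(r).$$

**Proposition 3.** *In the regime (6) with $r<1$, the Kolmogorov distance between the conditional law of $n(S-\hat S(\nu))$ given $\nu$ and the centered Gaussian law of variance $\Lambda(r)/2$ tends to zero in probability. Consequently, for each fixed $\varepsilon>0$,*
$$\sup_{\tilde S}\ \mathbb P\Big(|\tilde S-S|\le\frac{\varepsilon}{n}\Big)\longrightarrow\operatorname{erf}\frac{\varepsilon}{\sqrt{\Lambda(r)}},\tag{8}$$
*and the estimator (4) attains this limit.*

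Proposition 1 is proved in Section 3.1, and Propositions 2 and 3 in Section 3.4.

The function $\Lambda$ is the fraction of the variance that no measurement can remove. It is nonincreasing because $R_N$ is. It is positive on $[0,1)$, vanishes at $r=1$, and satisfies
$$\Lambda(r)=1-\left(1-\tfrac{\delta}{6}\right)^2r^2+O(r^3).$$
For comparable dimensions, $o(mn)$ copies therefore remove a vanishing fraction of the variance. All of it is removed asymptotically exactly when $N/(mn)\to\infty$. For $m=n$, formula (7) gives the following values.

| $N/m^2$ | $0$ | $1/2$ | $3/2$ | $9/2$ |
|---|---|---|---|---|
| $\Lambda$ | $1$ | $0.80$ | $0.50$ | $0.23$ |

The two ends of the curve connect with earlier work. At $N=0$, Proposition 3 is the Gaussian limit conjectured in [5] and supported by the vanishing skewness in [6]; our interest is in $r>0$. As $r\to1$, the quantity $\Lambda/(2n^2)$ behaves like $A(\delta)/N$, and $A(1)=\pi^2/6-1$ is the limiting entanglement capacity found in [23].

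### 2.2 The sum rule

For $a\in(0,\infty)^m$ let
$$Y(a)=\prod_{i<j}\frac{a_i-a_j}{a_i+a_j},$$
so that $Dp_i(s)=a_iY(a+se_i)/Y(a)$.

**Lemma 1.** *For $s>0$ and distinct positive $a_1,\dots,a_m$ with sum $D$,*
$$\prod_{j=1}^m\frac{z-(a_j-s/2)^2}{z-(a_j+s/2)^2}=1+2sD\sum_{i=1}^m\frac{p_i(s)}{z-(a_i+s/2)^2}.\tag{9}$$
*Hence $\sum_ip_i(s)=1$. Moreover, for every $a\in(0,\infty)^m$,*
$$\sum_{i=1}^m a_i\,(\partial_iY)(a+se_i)=0.\tag{10}$$

*Proof.* The two sides of (9) tend to $1$ at infinity and have the same simple poles and residues. Their coefficients of $1/z$ are $2sD$ and $2sD\sum_ip_i(s)$. Thus $\sum_ia_iY(a+se_i)=DY(a)$, which extends to all $a$ by continuity. Differentiation in $s$ gives (10). ∎

Expansion (9) is an analogue of the one defining Kerov's transition measure of a Young diagram [20]. A version in a squared variable is used for strict partitions in [21]. What matters here is that the total mass does not depend on $s$. Entropy moments are obtained by differentiating in $s$, and (10) removes the derivatives of $Y$ from the first two moments.

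## 3 Calculation of the Estimation Error

### 3.1 Optimal measurement and moment conversion

We first recall why weak Schur sampling is optimal, following the symmetry argument of [11, 13]. The vector $|\Psi\rangle^{\otimes N}$ lies in the symmetric power of $\mathbb C^m\otimes\mathbb C^n$. Under $U(m)\times U(n)$, this space is a sum of inequivalent irreducible representations indexed by $\nu$. Let $\Pi_\nu$ be their projections. By Schur's lemma, the $N$-copy state averaged over the two bases is
$$\sum_\nu \dim(\nu)s_\nu(\lambda)\,\frac{\Pi_\nu}{\operatorname{tr}\Pi_\nu}.$$
Hence the outcome of any measurement can be simulated from $\nu$ by a randomization that does not depend on $\lambda$. It follows that $\mathbb E[S\mid\nu]$ is optimal and that $R_N=\mathbb E[V(\nu)]$.

It is convenient to couple all values of $N$. Given $\lambda$, grow a sequence of diagrams $\nu^0,\nu^1,\dots$ from the empty one, with transition probabilities $s_{\nu+e_i}(\lambda)/s_\nu(\lambda)$, as in [22]. These sum to one by the Pieri rule. A path ending at $\nu$ has probability $s_\nu(\lambda)$. Thus $\nu^N$ has the law of weak Schur sampling, and the posterior given the whole path depends only on its endpoint. In particular, $\hat S(\nu^N)$ is a martingale in $N$.

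Now define, for $a\in(0,\infty)^m$,
$$Z(a)=\frac1{m!}\int_{(0,\infty)^m}\det\big(x_j^{a_i-1}\big)\,Y(x)\,e^{-\sum_jx_j}\,\mathrm dx.\tag{11}$$
The Pfaffian method of [18, 19] gives
$$Z(a)=Y(a)\prod_{i=1}^m\Gamma(a_i).\tag{12}$$
Indeed, by antisymmetry $Z(a)/\prod_i\Gamma(a_i)$ is the mean of $Y(x)$ for independent gamma variables $x_i$ of shapes $a_i$. Schur's identity states that $Y(x)$ is the Pfaffian of the matrix $(x_i-x_j)/(x_i+x_j)$, bordered by ones when $m$ is odd. Each term of the Pfaffian is a product of independent entries, with means $(a_i-a_j)/(a_i+a_j)$. A second use of Schur's identity proves (12).

When $a$ comes from $\nu$, the integrand of (11) is
$$s_\nu(x)\prod_{i<j}\frac{(x_i-x_j)^2}{x_i+x_j}\prod_ix_i^\alpha e^{-x_i}.$$
Let $\mathbb E_a$ denote the average over this density after normalization. By homogeneity, $\theta=\sum_ix_i$ is a gamma variable of shape $D$, independent of $x/\theta$, and $x/\theta$ has the posterior law of $\lambda$. The transition probability of the diagram, averaged over the posterior, is therefore
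$$\mathbb P(\nu^{N+1}=\nu+e_i\mid\nu^N=\nu)=\frac{Z(a+e_i)}{DZ(a)}=p_i.$$

As in [4–6], introduce $T=\sum_ix_i\ln x_i=\theta(\ln\theta-S)$. Independence yields the moment conversion
$$\begin{aligned}\mathbb E_a[T]&=D\big(\psi_0(D+1)-\hat S(\nu)\big),\\ \mathbb E_a[T^2]&=D(D+1)\Big(\psi_1(D+2)+\big(\psi_0(D+2)-\hat S(\nu)\big)^2+V(\nu)\Big).\end{aligned}\tag{13}$$

Multiplying the integrand of (11) by $\sum_jx_j^s$ replaces $Z(a)$ by $\sum_iZ(a+se_i)$. Differentiating at $s=1$, once for each factor of $T$, gives
$$\mathbb E_a[T^k]=\frac{(\mathcal L^kZ)(a)}{Z(a)},\qquad (\mathcal LZ)(a)=\sum_i(\partial_iZ)(a+e_i).$$
By (12), and by (10) with $s=1$,
$$(\mathcal LZ)(a)=\prod_l\Gamma(a_l)\sum_ja_j\psi_0(a_j+1)\,Y(a+e_j).\tag{14}$$
Writing $M(a)=\mathbb E_a[T]$, we obtain
$$M(a)=D\mu,\qquad \mu=\sum_ip_i\psi_0(a_i+1).$$
Together with (13), this proves (4).

Apply $\mathcal L$ to (14). The terms in which the derivative falls on $Y$ equal $\prod_l\Gamma(a_l)$ times
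$$\sum_ja_j\psi_0(a_j+1)\sum_i(a_i+\mathbf 1_{i=j})(\partial_iY)(a+e_j+e_i)+\sum_ia_i(\partial_iY)(a+2e_i),$$
where we used $\psi_0(a_i+2)=\psi_0(a_i+1)+1/(a_i+1)$. The inner sum vanishes by (10) at the point $a+e_j$ with $s=1$. The last sum vanishes by (10) with $s=2$.

In the remaining terms, the derivative falls on a gamma function or on $a_j\psi_0(a_j+1)$. Since $\mathcal LZ$ is antisymmetric, it vanishes at $a+e_i$ whenever $p_i=0$. We obtain
$$\mathbb E_a[T^2]=D\sum_ip_i\psi_0(a_i+1)M(a+e_i)+D\sum_ip_i(2)g(a_i+1).$$
Insert this in (13), using
$$M(a+e_i)=(D+1)\big(\psi_0(D+2)-\hat S(\nu+e_i)\big),\qquad \psi_0(D+2)-\hat S(\nu)=\mu+\frac1{D+1}.$$
The result is (5), and Proposition 1 is proved. ∎

### 3.2 Integral representations

The weights $p_i(2)$ can have either sign, so (5) is not suited to taking limits. We convert it to integrals of bounded functions.

Let $u$ be a random variable equal to the positive integer $u_i=a_i+\frac12$ with probability $p_i$. Write $\langle\cdot\rangle$ for its average at fixed $\nu$. For $y>0$, let $F_s(y)$ be the left side of (9) at $z=-y^2$, so that $0<F_s<1$. Then
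$$G(y):=\Big\langle\frac1{y^2+u^2}\Big\rangle=\frac{1-F_1(y)}{2D}\le\min\Big(\frac1{2D},\frac1{y^2}\Big).\tag{15}$$
Adding a box to row $i$ multiplies $F_1(y)$ by $1-2H(y,u_i)$, where
$$H(y,u)=\frac{y^2-u^2+\frac12}{\big(y^2+(u-1)^2\big)\big(y^2+(u+1)^2\big)}.$$

**Lemma 2.** *Define*
$$\chi(u)=2D\int_0^\infty y\tanh(\pi y)\,G(y)H(y,u)\,\mathrm dy,\qquad \zeta(u)=\psi_0\!\left(u+\tfrac12\right)-\mu+\chi(u).$$
*Then, whenever $p_i>0$,*
$$\hat S(\nu+e_i)-\hat S(\nu)=-\frac{\zeta(u_i)}{D+1}.\tag{16}$$
*Moreover $\langle\zeta\rangle=0$ and, with an absolute implied constant,*
$$(D+1)V(\nu)=\Big\langle\Big(\psi_0\!\left(u+\tfrac12\right)-\mu\Big)\zeta(u)\Big\rangle+D\int_0^\infty yG(y)^2\,\mathrm dy+O(D^{-1/2}).\tag{17}$$

*Proof.* Let $w_1(y)=\tanh\pi y$ and $w_2(y)=(y\coth\pi y)'$. For any $v>0$, identity (A.1) gives
$$M(a)=D\psi_0\!\left(v+\tfrac12\right)+\int_0^\infty yw_1\Big(\frac{D}{y^2+v^2}-\frac{1-F_1}{2}\Big)\mathrm dy.\tag{18}$$
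Hence, with $u=u_i$,
$$M(a+e_i)-M(a)=\psi_0\!\left(v+\tfrac12\right)+\int_0^\infty yw_1\Big(\frac1{y^2+v^2}-H(y,u)\Big)\mathrm dy+\chi(u).$$
We have the partial fractions
$$H(y,u)=\frac{1}{8u}\left(\frac{(2u+1)^2}{y^2+(u+1)^2}-\frac{(2u-1)^2}{y^2+(u-1)^2}\right).$$
By (A.1) and the recurrence for $\psi_0$, it follows that
$$M(a+e_i)-M(a)=1+\psi_0\!\left(u+\tfrac12\right)+\chi(u).$$
This is (16), by (13). The martingale property gives $\langle\zeta\rangle=0$.

Next apply (A.2) to $\sum_ip_i(2)g(a_i+1)$, using (9) with $s=2$. Subtract (18) divided by $D$, and let $v\to\infty$. Both weights approach $1$ exponentially fast, and $g(v)-\psi_0(v+\frac12)\to1$. Therefore
$$\sum_ip_i(2)g(a_i+1)-\mu=1+\frac1{4D}\int_0^\infty y\big(2w_1(1-F_1)-w_2(1-F_2)\big)\mathrm dy.\tag{19}$$
Replacing both weights by $1$ changes this by $O(1/D)$. The bracket then becomes $(1-F_1)^2+F_2-F_1^2$.

Put $h(t)=\ln(y^2+t^2)$, so that
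$$2\ln F_1-\ln F_2=\sum_j\Big(h(a_j+1)-h(a_j-1)-2h\!\left(a_j+\tfrac12\right)+2h\!\left(a_j-\tfrac12\right)\Big).$$
Each summand vanishes when $h$ is replaced by a quadratic polynomial, and $|h'''(t)|\le12|t|/y^4$. Taylor's theorem and $a_j\ge\frac12$ therefore give
$$|F_2-F_1^2|\le\min(1,CD/y^4).$$
This term contributes $O(D^{-1/2})$ to (19). Substituting (16) and (19) in (5), and using $(D+1)\psi_1(D+1)=1+O(1/D)$, proves (17). ∎

### 3.3 Limit of the transition probabilities

Set $\ell=nD/d$ and $U=u/\ell$. Also set $\delta_n=2d/n^2$ and $q_n=\delta_nN/D$, so that
$$\frac{2D}{\ell^2}=\delta_n-q_n.\tag{20}$$
In the regime (6), $\delta_n\to\delta$ and $q_n\to q:=\delta r$.

**Lemma 3.** *In the regime (6) with $r<1$, the quantity $\mathbb E\langle U^2+U^{-2}\rangle$ is bounded. The law of $U$ under $\langle\cdot\rangle$ converges weakly, in probability, to a nonrandom law on $(0,\infty)$. Its average $\langle\cdot\rangle_q$ is characterized by*
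$$G_q(y):=\Big\langle\frac1{y^2+U^2}\Big\rangle_q=\frac1{\eta^2+1-q},\qquad y=\eta\,\frac{\eta^2+1-q}{\eta^2+1},\quad\eta>0.\tag{21}$$

*Proof.* Here $N=O(n^2)$, and $m$, $\ell$ and $\sqrt D$ are all of order $n$. A subscript $k\le N$ refers to the diagram $\nu^k$, so $D_k=d+k$.

*Moment bounds.* Letting $y\to0$ in (15) gives $\langle u^{-2}\rangle\le1/(2D)$. With $P=\sum_ia_i^3$, the coefficient of $z^{-2}$ in (9) at $s=1$ gives
$$\langle u^2\rangle=D+\frac PD+\frac14.$$
Adding a box increases $P$ by $3u^2+\frac14$, so
$$\mathbb EP_{k+1}=\Big(1+\frac3{D_k}\Big)\mathbb EP_k+3D_k+1.$$
Since $P_0\le mn^3$, we get $\mathbb EP_N=O(n^4)$. Hence $\mathbb E\langle u^2\rangle=O(n^2)$.

*Evolution along a line.* As in Kerov's growth model [20], the limiting evolution is a Burgers equation. We follow its characteristics directly in discrete time. Let $X_k(y)=yF_1(y)$, evaluated at $\nu^k$. For the empty diagram the product telescopes:
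$$X_0(y)=y\,\frac{y^2+(n-m)^2}{y^2+n^2}.$$
Fix $\eta>0$ and put
$$b=\frac{X_0(n\eta)}{d},\qquad y_k=n\eta+kb,\qquad Q_k=\ln\frac{X_k(y_k)}{bD_k}.$$
Then $Q_0=0$, the slope $b$ is of order $1/n$, and $y_k$ is of order $n$. The implied constants below are nonrandom and uniform in $k\le N$.

The function $-\ln F_1(y)$ is the integral of $2t/(y^2+t^2)$ over $m$ unit intervals in $t$. Thus $|\partial_y^j\ln F_1|\le Cm/y^{j+1}$ for $j=0,1,2$. It follows that $Q_k=O(1)$, that $X_k'(y_k)=O(1)$, and that $(\ln X_k)''=O(n^{-2})$ for $y\ge n\eta$. Also, uniformly in $u$,
$$\ln\big(1-2H(y_{k+1},u)\big)=-\frac{2(y_k^2-u^2)}{(y_k^2+u^2)^2}+O(n^{-4}).$$
The first term on the right is $O(n^{-2})$. By (15), its conditional mean is $(1-X_k'(y_k))/D_k$. Therefore
$$\begin{aligned}Q_{k+1}-Q_k&=\frac{bX_k'(y_k)}{X_k(y_k)}+\frac{1-X_k'(y_k)}{D_k}-\frac1{D_k}+\epsilon_k+O(n^{-4})\\&=\frac{X_k'(y_k)}{D_k}\big(e^{-Q_k}-1\big)+\epsilon_k+O(n^{-4}),\end{aligned}$$
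where the $\epsilon_k=O(n^{-2})$ are martingale differences. Summing and taking $L^2$ norms gives
$$\|Q_k\|_2\le\frac{C}{n^2}\sum_{j<k}\|Q_j\|_2+\frac Cn.$$
Gronwall's inequality yields $\|Q_N\|_2=O(1/n)$.

*Identification of the limit.* Direct substitution gives
$$\frac{y_N}{\ell}=\eta\,\frac{\eta^2+1-q_n}{\eta^2+1},\qquad F_1(y_N)=e^{Q_N}\,\frac{\eta^2+1-\delta_n}{\eta^2+1-q_n}.$$
By (15) and (20), $\ell^2G(y_N)\to1/(\eta^2+1-q)$ in probability. The map $\eta\mapsto y$ in (21) is an increasing bijection of $(0,\infty)$, and the functions $y\mapsto\langle(y^2+U^2)^{-1}\rangle$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. These functions therefore converge to $G_q(y)$ in probability for each $y>0$.

Every subsequence has a further subsequence on which this convergence holds almost surely for all $y$. Along it, every vague limit of the law of $U^2$ has the Stieltjes transform specified by $G_q$, which determines it. The limit has mass one because $y^2G_q(y)\to1$ as $y\to\infty$. It has no atom at zero because $G_q$ is bounded. ∎

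### 3.4 Derivation of the limiting error and Gaussian law

*Proof of Proposition 2.* Suppose first that $r<1$. For $u=1$ and for all $u\ge2$, the definition of $H$ gives
$$y\tanh(\pi y)\,|H(y,u)|\le\frac{C}{y+u}.$$
After the substitution $y\mapsto\ell y$, (15) bounds the integrand defining $\chi$ by $C\min(1,y^{-2})/(y+U)$. Since $\psi_0(u+\frac12)=\ln u+O(u^{-2})$, we have
$$\big|\psi_0\!\left(u+\tfrac12\right)-\ln\ell\big|+|\chi(u)|\le C(1+|\ln U|).\tag{22}$$

Define
$$J(u,v)=\int_0^\infty\frac{y\,\mathrm dy}{(y^2+u^2)(y^2+v^2)}=\frac{\ln(u/v)}{u^2-v^2},$$
$$I(u,v)=\partial_u\big(uJ(u,v)\big)=\frac1{u^2-v^2}-\frac{(u^2+v^2)\ln(u/v)}{(u^2-v^2)^2},$$
both extended continuously to $u=v$. Use dominated convergence along the almost surely convergent subsequences of Lemma 3. It shows that $\chi(\ell U)$ converges in probability, locally uniformly in $U\in(0,\infty)$, to
$$(\delta-q)\int_0^\infty yG_q(y)\frac{y^2-U^2}{(y^2+U^2)^2}\,\mathrm dy=(\delta-q)\,\mathbb E_{U'}\,I(U,U'),$$
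where $U'$ has the law (21). In the same way,
$$D\int_0^\infty yG^2\,\mathrm dy\longrightarrow\frac{\delta-q}2\,\langle J(U,U')\rangle_q.$$
Here and below, $U$ and $U'$ are independent inside $\langle\cdot\rangle_q$.

The first term of (17) is the covariance of $\psi_0(u+\frac12)-\ln\ell$ with $\psi_0(u+\frac12)-\ln\ell+\chi(u)$. By (22) and the moment bound of Lemma 3, values of $U$ outside a large compact subset of $(0,\infty)$ contribute uniformly little in mean. The covariance therefore converges in probability to its limiting counterpart. Since $I$ is antisymmetric, we obtain
$$(D+1)V(\nu)\longrightarrow\operatorname{Var}_q(\ln U)+\frac{\delta-q}2\,\langle K(U,U')\rangle_q,\tag{23}$$
where
$$K(u,v)=J(u,v)+\ln(u/v)\,I(u,v).$$
The left side of (23) is at most $C\langle1+\ln^2U\rangle$, which is bounded in $L^2$ by Lemma 3. The convergence thus holds in $L^1$.

Appendix B evaluates
$$\operatorname{Var}_q(\ln U)=A(q),\qquad 2\langle K(U,U')\rangle_q=B(q).$$
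As $2n^2/(D+1)\to4(1-r)/\delta$ and $\delta-q=\delta(1-r)$, the limit (23) gives (7).

Finally, $R_N$ is nonincreasing in $N$, and $\Lambda(r)\to0$ as $r\to1$. This gives the case $r=1$, since $V\ge0$. ∎

*Proof of Proposition 3.* We use the martingale central limit theorem in the following form [24, Chapter 3]. Suppose that, in an array of martingale differences, the sum of conditional variances tends in probability to a constant $v$, and the sum of fourth moments tends to zero. Then the row sums converge in law to a centered Gaussian of variance $v$.

Fix $r'\in(r,1)$ and put $N'=\lfloor dr'/(1-r')\rfloor$. Consider the martingale differences
$$\xi_k=n\big(\hat S(\nu^{k+1})-\hat S(\nu^k)\big),\qquad N\le k<N'.$$
By (16), their conditional variances are $v_k=n^2\langle\zeta^2\rangle_k/(D_k+1)^2$.

The argument for (23) also applies to $\langle\zeta^2\rangle_k$, which is the variance of $\psi_0(u+\frac12)-\ln\ell+\chi(u)$. Along any sequence $k\le N'$ for which $k/d$ converges, this variance tends in $L^1$ to a constant, and $\mathbb E\langle\zeta^4\rangle_k$ stays bounded by (22). By compactness,
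$$\max_{k\le N'}\mathbb E\big|\langle\zeta^2\rangle_k-\mathbb E\langle\zeta^2\rangle_k\big|\to0,\qquad \max_{k\le N'}\mathbb E\langle\zeta^4\rangle_k=O(1).$$
Orthogonality of martingale increments gives $\mathbb E\sum_kv_k=n^2(R_N-R_{N'})$. Proposition 2 now implies
$$\sum_kv_k\to\frac{\Lambda(r)-\Lambda(r')}2\quad\text{in }L^1,\qquad \sum_k\mathbb E\,\xi_k^4=O(n^{-2}).$$
By Markov's inequality, the two hypotheses of the theorem also hold conditionally on $\nu^N$, outside a set of diagrams of vanishing probability. Hence, for every real $t$,
$$\mathbb E\big[e^{\mathrm it\sum_k\xi_k}\mid\nu^N\big]\to e^{-t^2(\Lambda(r)-\Lambda(r'))/4}\quad\text{in probability}.$$

The difference between $n(S-\hat S(\nu^N))$ and $\sum_k\xi_k$ has second moment $n^2R_{N'}\to\Lambda(r')/2$. Letting $r'\to1$, we conclude that the posterior characteristic function of $n(S-\hat S(\nu^N))$ tends in probability to $e^{-t^2\Lambda(r)/4}$. The mean absolute difference of these two characteristic functions is at most $C|t|$. Esseen's smoothing inequality and dominated convergence then give convergence in Kolmogorov distance.

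By the simulation argument of Section 3.1, the supremum in (8) equals
$$\mathbb E\,\sup_x\mathbb P\big(|S-x|\le\varepsilon/n\mid\nu\big).$$
Among intervals of given length, the centered one has the largest Gaussian probability. This proves (8) and shows that $\hat S$ attains the limit. ∎

## Appendix A Polygamma Integrals

For $u,v>0$,
$$\psi_0\!\left(u+\tfrac12\right)-\psi_0\!\left(v+\tfrac12\right)=\int_0^\infty y\tanh(\pi y)\Big(\frac1{y^2+v^2}-\frac1{y^2+u^2}\Big)\mathrm dy,\tag{A.1}$$
$$g(u)-g(v)=\int_0^\infty y\,(y\coth\pi y)'\Big(\frac1{y^2+v^2}-\frac1{y^2+u^2}\Big)\mathrm dy.\tag{A.2}$$
Identity (A.1) extends to $u=0$ by monotone convergence.

To prove them, let $h$ be analytic on the closed right half-plane, real on the real axis, and of logarithmic growth. Integrating $h(z)\big(2z/(z^2-u^2)-2z/(z^2-v^2)\big)$ around that half-plane gives
$$h(u)-h(v)=\frac2\pi\int_0^\infty y\operatorname{Im}h(\mathrm iy)\Big(\frac1{y^2+v^2}-\frac1{y^2+u^2}\Big)\mathrm dy.$$
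The reflection formula gives
$$\operatorname{Im}\psi_0\!\left(\tfrac12+\mathrm iy\right)=\frac\pi2\tanh\pi y,\qquad \operatorname{Im}\psi_0(1+\mathrm iy)=\frac\pi2\coth\pi y-\frac1{2y}.$$
Since $g(\mathrm iy)=\partial_y\big(y\psi_0(1+\mathrm iy)\big)$, both identities follow.

## Appendix B Averages over the Limiting Law

Throughout, $0\le q<1$. By Lemma 3 and Fatou's lemma, $\langle U^2+U^{-2}\rangle_q$ is finite, which justifies the exchanges of integration below.

**The variance of $\ln U$.** For $j=1,2$,
$$\ln^ju=\int_0^\infty\Big(\frac{y^2}{y^2+1}-\frac{y^2}{y^2+u^2}\Big)\,\mathrm d(\ln^jy).$$
Average over $U$, integrate by parts, and substitute $x=1/(1+\eta^2)$ in (21). With $L_0=\ln\frac{1-x}{x}$ and $L_1=\ln(1-qx)$, we have
$$y^2G_q(y)=(1-x)(1-qx)=:h(x),\qquad \ln y=\tfrac12L_0+L_1.$$
The reference term $y^2/(y^2+1)$ is the case $q=0$. Thus
$$\langle\ln^jU\rangle_q=\int_0^1\Big((1+q-2qx)\big(\tfrac12L_0+L_1\big)^j-\big(\tfrac12L_0\big)^j\Big)\mathrm dx.$$
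We use $1+q-2qx=-h'$ and $hL_1'=-q(1-x)$, together with
$$\int_0^1L_0\,\mathrm dx=0,\qquad\int_0^1(1-x)L_0\,\mathrm dx=\frac12,\qquad\int_0^1h'L_1\,\mathrm dx=\frac q2.$$
For $j=1$ the integral is $q/2-q/2=0$. For $j=2$ the terms in $L_0^2$ cancel under $x\mapsto1-x$. Since $L_0+L_1=\ln(h/x)$, integration by parts gives
$$\begin{aligned}\langle\ln^2U\rangle_q&=-\int_0^1h'L_1\ln\frac hx\,\mathrm dx\\&=\int_0^1\Big(-q(1-x)(L_0+L_1)+h'L_1-\frac{hL_1}{x}\Big)\mathrm dx\\&=-\int_0^1\frac{1-x}{x}\ln(1-qx)\,\mathrm dx=A(q).\end{aligned}$$

**The average of $K$.** Put $W_u(y)=y/(y^2+u^2)$. We claim that
$$K(u,v)=\int_0^\infty\!\!\int_0^\infty W_u'(y)\,W_v'(\tilde y)\ln\left|\frac{y+\tilde y}{y-\tilde y}\right|\mathrm dy\,\mathrm d\tilde y.\tag{B.1}$$
With $t=\ln(u/v)$, the definition of $K$ reads
$$uvK(u,v)=\frac{\mathrm d}{\mathrm dt}\,\frac{t^2}{2\sinh t}.$$
On the right of (B.1), use $W_u(e^s)=\operatorname{sech}(s-\ln u)/(2u)$. The Fourier transforms of $t/\sinh t$, $\operatorname{sech}t$ and $\ln\coth(|t|/2)$ are, respectively,
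$$\frac{\pi^2}2\operatorname{sech}^2\frac{\pi\omega}2,\qquad \pi\operatorname{sech}\frac{\pi\omega}2,\qquad \frac\pi\omega\tanh\frac{\pi\omega}2.$$
After multiplication by $uv$, both sides of (B.1) therefore have the Fourier transform
$$\frac{\pi^3}4\,\omega\tanh\frac{\pi\omega}2\operatorname{sech}^2\frac{\pi\omega}2$$
in $t$. This proves (B.1). The transform is nonnegative, so $K$ is a positive semidefinite kernel and $\langle K\rangle_q\ge0$.

Average (B.1) and set $\eta=\tan\phi$ in (21). Then
$$\langle W_U(y)\rangle_q=\sin\phi\cos\phi,\qquad y=\tan\phi-q\sin\phi\cos\phi,$$
$$y\mp\tilde y=(\eta\mp\tilde\eta)\big(1-q\cos\phi\cos\tilde\phi\cos(\phi\pm\tilde\phi)\big).$$
The factors $\eta\mp\tilde\eta$ contribute $K(1,1)=\frac12$. Hence
$$\langle K\rangle_q=\frac12+\int_0^{\pi/2}\!\!\int_0^{\pi/2}\cos2\phi\cos2\tilde\phi\,\ln\frac{1-q\cos\phi\cos\tilde\phi\cos(\phi-\tilde\phi)}{1-q\cos\phi\cos\tilde\phi\cos(\phi+\tilde\phi)}\,\mathrm d\phi\,\mathrm d\tilde\phi.$$
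Expand the logarithms in $q$, and then expand the powers of $\cos(\phi\mp\tilde\phi)$ binomially:
$$\langle K\rangle_q=\frac12-2\sum_{j\ge1}\frac{q^j}{j}\sum_{0\le i<j/2}\binom j{2i+1}\left(\int_0^{\pi/2}\cos2\phi\,\cos^{2j-2i-1}\!\phi\,\sin^{2i+1}\!\phi\,\mathrm d\phi\right)^2.$$
By the beta integral, the inner integral equals
$$\frac{j-2i-1}{2j(j+1)}\binom{j-1}{i}^{-1}.$$
Therefore $2\langle K\rangle_q=B(q)$. Since $\langle K\rangle_q\ge0$ and all nonconstant coefficients of $B$ are nonpositive, we have $0\le B\le1$. This extends to $q=1$ by monotone convergence.
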